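\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TM}{\mathcal{M}}

\begin{document}

\title{\LARGE\bf Inapproximable Thresholds and Loss of Separation for\\ Event--Triggered Observer--Based Controllers with a Dwell Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how well the triggering thresholds of an observer--based controller can be chosen. We consider a linear plant with a Luenberger observer, whose sensor and actuator links transmit asynchronously according to relative--threshold policies with a prescribed positive dwell time. For plants of one fixed (large) order and every rational $\eps\in(0,1/2)$, we prove that no algorithm can distinguish the loops that are exponentially stable for all thresholds up to $1-\eps$ from those that are unstable for all thresholds between $\eps$ and $1-\eps$. This remains true when each link, triggered alone, is known to preserve stability for all thresholds up to $1-\eps$. Hence the threshold margin cannot be approximated within any factor, and it is not bounded below by any fixed fraction of the margins of the two links. Inapproximability is also proved for state feedback with a dwell time.
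\end{abstract}

\section{Introduction}

When a control loop is closed through a digital network, one has to decide when measurements and control values are transmitted. An event--triggered policy transmits a signal when its distance from the last transmitted value exceeds a fraction $\sigma$ of its size, see \cite{Tabuada}, and \cite{Heemels} for a survey. With output feedback or disturbances such a policy may transmit arbitrarily fast \cite{Donkers}, \cite{Borgers}, and a common remedy is to impose a dwell time between transmissions \cite{Tallapragada}, \cite{Abdelrahim}. Observer--based controllers with events on both links were studied in \cite{Etienne}, \cite{Tanwani}, and with events on the actuator link in \cite{Baloul}. These works give sufficient conditions for stability.

Etienne, Di Gennaro and Barbot \cite{Etienne} report a factor of about 100 between the triggering parameters that they can guarantee and those that work in simulation. They conclude with two problems: to determine good parameters theoretically, and to ensure a separation principle under event triggering. The first has to face the fact that linear event--triggered loops can be chaotic \cite{Gleizer}. Moreover, stability is undecidable for piecewise affine and saturated systems \cite{BBKPT}, \cite{BBKT}, and so is boundedness for switched linear systems \cite{BT}, \cite{Switched}. However, undecidability at an exact parameter value need not obstruct design. The joint spectral radius, for instance, can be computed to any accuracy \cite{Jungers}, although its comparison with one is undecidable. To the best of our knowledge, it was not known whether the range of stabilizing thresholds can be estimated in this way, even within a factor of 100.

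The aim of this paper is to show that it cannot. We consider the architecture of \cite{Etienne} with a linear plant, given gains and a given positive dwell time. To each Turing machine we associate a loop of fixed order that is stable under time--triggered sampling with intervals up to the dwell time, and also when either link alone is event--triggered with any threshold up to $1-\eps$. Suppose now that both links are triggered. If the machine halts from every configuration, the loop is exponentially stable for all these thresholds. Otherwise it is unstable for all thresholds in $[\eps,1-\eps]$, and even the observation error diverges. Thus, in this setting, every general method for choosing thresholds is arbitrarily conservative on some loops, and the two links cannot be validated separately. We do not exclude separation principles based on other observers or policies, and we do not treat a zero dwell time.

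Section~II describes the loop and defines its margins. Section~III contains the construction and the main theorem. Section~IV gives the consequences for observer--based and state feedback loops, and Section~V concludes.

\medskip
\noindent{\sl Notation:} We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\langle\cdot,\cdot\rangle$ for the inner product. The shift of a finite sequence of blocks is $J(a_0,\dots,a_j)=(0,a_0,\dots,a_{j-1})$. The symbol $\lesssim$ denotes an inequality up to a constant that may depend on the constructed loop, but not on the solution or on the thresholds.

\section{Problem formulation and definitions}

\subsection{Closed--Loop System and Triggering Policies}

Consider the plant and the observer--based controller
\begin{equation}\label{loop}
\begin{aligned}
\dot x&=Ax+B\bar u, & y&=Cx,\\
\dot{\hat x}&=A\hat x+B\bar u+L(\bar y-C\hat x), & u&=K\hat x,
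\end{aligned}
\end{equation}
with $x,\hat x\in\R^n$ and observation error $z=x-\hat x$. The signals $\bar u$ and $\bar y$ hold the values of $u$ and $y$ transmitted at the times $t_k$ and $t'_k$, respectively. Here $t_0=t'_0=0$ and
\begin{align}
t_{k+1}&=\inf\{t\ge t_k+\tau\mid \|u(t)-u(t_k)\|>\sigma_u\|u(t)\|\},\label{act}\\
t'_{k+1}&=\inf\{t\ge t'_k+\tau\mid \|y(t)-y(t'_k)\|>\sigma_y\|y(t)\|\},\label{sens}
\end{align}
where $\tau>0$, $\sigma_u,\sigma_y\in[0,1)$ and $\inf\emptyset=\infty$. These are the policies of \cite{Etienne}, with one node on each link. As in the simulations of \cite{Etienne}, the dwell time is fixed independently of the thresholds. A link is called \emph{ideal} when its policy is replaced by $\bar u=u$, or by $\bar y=y$.

An \emph{instance} consists of rational matrices $A,B,C,K,L$, with $A+BK$ and $A-LC$ Hurwitz, and of a dwell time $\tau$ specified by the rational number $e^{-\tau}$.

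\subsection{Definitions}

\begin{definition}[Threshold margins]
System \eqref{loop} is globally exponentially stable (GES) if $\|(x,\hat x)(t)\|\le c_1e^{-c_2t}\|(x,\hat x)(0)\|$ for some $c_1,c_2>0$ and all solutions. The \emph{threshold margin} $\sigma^*$ is the supremum of the $\sigma<1$ such that it is GES for all $\sigma_u,\sigma_y\in[0,\sigma]$, with $\sup\emptyset=0$. The margins $\sigma_u^*$ and $\sigma_y^*$ are defined in the same way when only \eqref{act}, respectively only \eqref{sens}, is used and the other link is ideal.
\end{definition}

\begin{definition}[Mortality]
A configuration of a Turing machine consists of a state and an arbitrary two--sided infinite tape, with the head at the origin. The machine is \emph{mortal} if it halts from every configuration, and \emph{immortal} otherwise.
\end{definition}

By compactness of the configuration space, the halting times of a mortal machine are bounded. We use two published results: mortality is undecidable \cite{Hooper}, and the truth of a first--order sentence about real numbers, built from polynomial inequalities with rational coefficients, is decidable \cite{Tarski}.

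\section{Main result}

\subsection{From Turing Machines to Guarded Linear Maps}

For $a\in\R^6$, let $c(a)$ be its first coordinate. Given $G_i\in\Q^{6\times6}$ and $D_i\in\Q^{5\times6}$, $i=1,\dots,m$, we say that mode $i$ \emph{accepts} $a$ if $\|D_ia\|<|c(a)|$. This property is invariant under nonzero scaling of $a$. A \emph{run} is a sequence in which each $a^j$ is accepted by some mode $i_j$, and $a^{j+1}=G_{i_j}a^j$.

Coding tapes by real numbers is classical \cite{Moore}, \cite{Koiran}, and the use of mortality in stability problems is due to \cite{BBKPT}, \cite{BBKT}. We need a version with a fixed number of modes and with a gap in the guards.

\begin{lemma}\label{lem:machine}
Let $m=92$. From a Turing machine $\TM$ and an integer $\beta\ge25$ one can compute $G_i,D_i$ such that
\begin{enumerate}
\item[$(P_1)$] $c(G_ia)=c(a)$ and $\|G_i\|\le12\beta$. Each $a$ is accepted by at most one mode, and if it is accepted then $\|a\|\le12|c(a)|$;
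\item[$(P_2)$] if $\TM$ is mortal, the lengths of the runs are bounded;
\item[$(P_3)$] if $\TM$ is immortal, there is an infinite run with $\|D_{i_j}a^j\|\le24|c(a^j)|/\beta$ for all $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider three infinite binary stacks $\mathsf L,\mathsf R,\mathsf W$ and eleven instructions. Instructions 1--6 move the top bit of one stack to another stack. Instructions 7 and 8 duplicate and delete the top of $\mathsf W$. Instruction 9 pops $\mathsf R$ and replaces the top of $\mathsf W$ by its NAND with the popped bit. Instruction 10 pops $\mathsf W$ and, according to this bit, moves a bit from $\mathsf R$ to $\mathsf L$ or from $\mathsf L$ to $\mathsf R$. Instruction 11 pops $\mathsf W$ if its top is 0, and is undefined otherwise. Using $\mathsf L,\mathsf R$ as temporary storage, a bit at any given depth in $\mathsf W$ can be deleted or copied to the top. Hence every Boolean circuit can be evaluated on the top bits of $\mathsf W$.

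Code the states and symbols of $\TM$ by binary words of a common length, in such a way that every word is a code. Store the two halves of the tape in $\mathsf L,\mathsf R$ and the state on top of $\mathsf W$. One step of $\TM$ is then performed by a fixed program $o_1\cdots o_q$ of instructions. It moves the scanned symbol to $\mathsf W$, evaluates the transition table, applies instruction 11 to the halting bit, returns the new symbol to the tape, and shifts the tape by repeated use of instruction 10.

The digits of a real number $\rho$ are defined as $b=\lfloor\rho+1/2\rfloor$, followed by the digits of $\beta(\rho-b)$. If $b,b_1,\dots,b_j$ are bits, $0\le j\le2$ and $|\rho-b|<1/2$, the affine map
\[
\rho\mapsto\sum_{l=1}^jb_l\beta^{1-l}+\beta^{1-j}(\rho-b)
\]
replaces the first digit by $b_1\cdots b_j$ and preserves all the other digits. Once the three top bits are known, every instruction acts on every stack in this way.

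Let $\xi\in\R^5$ consist of three stack registers, a program register and a timer. The modes correspond to the points $\xi_i\in\{0,1\}^3\times\{0,\dots,11\}\times\{0\}$, except for the four at which instruction 11 is undefined. To $\xi_i$ we associate an affine map $f_i$. If the fourth coordinate of $\xi_i$ is $o\ge1$, then $f_i$ executes instruction $o$ on the stack registers, applies $\rho\mapsto\beta(\rho-o)$ to the program register, and adds $1/(\beta q)$ to the timer. If $o=0$, it leaves the stacks unchanged, loads $\sum_lo_l\beta^{1-l}$ into the program register, and resets the timer to zero. Define the linear maps $G_i,D_i$ by
\[
G_i(1,\xi)=(1,f_i(\xi)),\qquad D_i(1,\xi)=2(\xi-\xi_i).
\]
Mode $i$ accepts $(1,\xi)$ exactly when $\|\xi-\xi_i\|<1/2$. These balls are disjoint and $\|\xi_i\|^2\le124$. The Frobenius norm of $G_i$ is at most $12\beta$. This gives $(P_1)$.

Along a run the timer stays in $(-1/2,1/2)$, so the program is loaded within $\beta q+1$ steps. From then on it is executed and reloaded cyclically. Read the stack registers as binary stacks, replacing by 0 each digit that is not a bit. Each pass of the program then performs one step of $\TM$, which proves $(P_2)$.

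Finally, code an immortal configuration by registers $\sum_{l\ge0}b_l\beta^{-l}$, with the program register and the timer at zero. At every step the distance to the relevant $\xi_i$ is at most $\sqrt{125}/(\beta-1)\le12/\beta$. This proves $(P_3)$.
\end{proof}

\subsection{Construction of the Loop}

Fix $\TM$ and a rational $\eps\in(0,1/2)$. Set $\ell=8m+1$, and call $p_i=4(m+i)$, $i=1,\dots,m$, the \emph{slots}. Note that $p_m=\ell-1$ and $2p_1-2>\ell$. With $\gamma=4^{-\ell}/(96\beta)$, choose positive integers $\beta\ge25$, $S$ and $\Gamma$ such that
\begin{equation}\label{par}
\gamma S(S-1)\ge2,\quad 96S\le\eps\beta,\quad \eps\Gamma>40S+26\gamma S^2.
\end{equation}
This is possible because the first condition only needs $S$ of order $\sqrt\beta$. Take $G_i,D_i$ from Lemma~\ref{lem:machine}, and let $H_i^\pm a=(c(a),\pm D_ia)$.

A state is written $X=(w,g,\zeta,d)$. Here $w=(w_0,\dots,w_\ell)$ and $\zeta=(\zeta_1,\dots,\zeta_{2\ell})$ have blocks in $\R^6$, $g\in\R^6$, and $d=(d_0,d_1,d_2)\in\R^3$. Thus $n=18\ell+15=13281$. Define the nilpotent matrix $T$ by
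\begin{align*}
TX&=\big(Jw,\ Hw,\ J\zeta/4,\ (0,d_0/4,0)\big),\\
Hw&=\Gamma\sum_i(H_i^-w_{p_i-1}+H_i^+w_{p_i}).
\end{align*}
Choose an integer $\varrho\ge\max\{S,\|(I-T)^{-1}\|\}$, and set
\[
\bar s=\frac{16\varrho}{\eps},\quad\theta=\frac{\eps}{256\bar s},\quad\mu=\frac{\theta}{2-\theta},\quad e^{-\tau}=1-\theta.
\]
The number $\omega=\theta^{-1}\int_0^\tau e^{t-\tau}(1-e^{-t})\,dt\in(0,\theta)$ can be computed to any accuracy. Let $\kappa'=6\Gamma/\eps$, and choose a rational $\lambda$ with $\kappa'|1-\lambda\omega/2|\le\gamma$. A last integer $\kappa$ will be fixed in Lemma~\ref{lem:clean}. Define $N$ by
\begin{align*}
(NX)_{w_0}&=\gamma\sum_iG_i(w_{p_i}-w_{p_i-1}),\\
(NX)_{\zeta_j}&=\kappa(w_j-w_0),\qquad 1\le j\le\ell,\ j\text{ not a slot},\\
(NX)_{d_2}&=\kappa'\Big(\sum_ic(w_{p_i}-w_{p_i-1})+\lambda(d_1-d_0/4)\Big),
\end{align*}
all other components being zero. Let $\Pi$ be the coordinate projection on $(w_0,\zeta,d_2)$, and put
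\[
Q=\Pi-\mu^{-1}N(I-T)^{-1},\qquad N_\mu=N-\mu\Pi(I-T).
\]
The instance is
\begin{equation}\label{inst}
\begin{aligned}
A&=-I-Q, & B&=\theta^{-1}(T-I+N_\mu)-A,\\
K&=I, & CX&=\textstyle\sum_ic(w_{p_i-1}),
\end{aligned}
\end{equation}
with $L$ the unit vector of the coordinate $d_0$.

\begin{remark}
The block $w$ is a delay line, which is emptied by sampling with period $\tau$. When a vector $a$ reaches the slot of a mode that accepts it, the large block $g$ barely moves and the next transmission can be postponed. The longer hold writes a multiple of $G_ia$ at the entrance of the line. Its duration affects only this scalar multiple, so that the computation is exact for every threshold. The block $\zeta$ prevents several computations from coexisting. The block $d$ permits a long hold only when the sampling error of the sensor is present.
\end{remark}

Let $\eta=\bar y-C\hat x$ be the innovation, let $\hat x^k=\hat x(t_k)$, and define
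\[
M(r)=(1-r)I+rT+r(1-r)N_\mu .
\]

\begin{lemma}\label{lem:flow}
The matrices $A$, $A+BK$ and $A-LC$ are Hurwitz, and $Cz(t)=e^{-t}Cz(0)$. Between two actuator transmissions,
\begin{equation}\label{flow}
\hat x(t_k+t)=M(r)\hat x^k+\delta_k(t)L,\qquad r=\frac{1-e^{-t}}{\theta},
\end{equation}
where $\delta_k(t)=\int_0^te^{\rho-t}\eta(t_k+\rho)\,d\rho$. The loop is GES if both links transmit along arbitrary unbounded sequences of times with intervals at most $\tau$. It is also GES with an ideal actuator link and any $\sigma_y\in[0,1)$.
\end{lemma}

\begin{proof}
The vector $(I-T)^{-1}\Pi X$ has equal blocks $w_j$ and $d=0$, so it is annihilated by $N$. Since also $\Pi N=N$, we get $Q^2=Q$, and $A$ has eigenvalues $-1$ and $-2$. Likewise $N(I-T)^{-1}L=0$, so that $AL=-L$. Moreover $CA=-C$ and $CL=0$. Hence $LC$ is nilpotent and commutes with $A$, and $A-LC$ is Hurwitz. The formula for $Cz$ follows from
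\begin{equation}\label{err}
\dot z=Az-L\eta.
\end{equation}
We have $N_\mu=-\mu Q(I-T)$ and $\theta(A+B)=-(I+\mu Q)(I-T)$. Also $\int_0^te^{A\rho}d\rho=\theta rI-\theta^2r^2Q/2$. Using $\theta(1+\mu)=2\mu$,
\[
\int_0^te^{A\rho}d\rho\,(A+B)=-r\big(I+\mu(1-r)Q\big)(I-T).
\]
The right side is $M(r)-I$, which proves \eqref{flow}.

Consider now the norm
\[
\|X\|_*=\sum_j4^{-j}\|w_j\|+|d_0|+|d_1|+\alpha(\|g\|+\|\zeta\|+|d_2|).
\]
As $\alpha\to0$, the induced norms satisfy $\|T\|_*\le1/4+O(\alpha)$ and $\|N\|_*\le1/8+O(\alpha)$. Since $\mu<1/64$, for small $\alpha$ we have $\|T\|_*+\|N_\mu\|_*\le1/2$. Therefore $A+B$ is Hurwitz, and $\|M(r)\|_*\le1-r/2$ for $r\in[0,1]$. Note that $t/\tau\le r\le1$ when $t\le\tau$.

In both sampling regimes of the statement, the block $w$ of $\hat x$ does not depend on $\eta$, and so it decays exponentially. The same then holds for $C\hat x$ and $y$. Furthermore,
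\begin{equation}\label{hold}
|\bar y(t)|\le2\max\{|y(\rho)|\mid t-\tau\le\rho\le t,\ \rho\ge0\}.
\end{equation}
Indeed, either the last sample is at most $\tau$ old, or the inequality in \eqref{sens} fails at $t$. Hence $\eta$ decays exponentially. The preceding bounds give the decay of $\hat x$, and \eqref{err} gives that of $z$.
\end{proof}

\subsection{Inter--Event Times of the Actuator}

From now on the actuator uses \eqref{act} with $\sigma_u\le1-\eps$. The sensor link uses \eqref{sens} or is ideal, and \eqref{hold} holds in both cases. Let $s_k\ge1$ be the value of $r$ at $t=t_{k+1}-t_k$. Step $k$ is a \emph{unit step} if $s_k=1$, that is, if it lasts $\tau$. Otherwise it is a \emph{long step}. It is \emph{regular} if $\|\hat x^k\|>\nu_k$, where $\nu_k=|Cz(t_k)|$. We write
\[
v=(w,g),\qquad \Phi(v)=\langle w,Jw\rangle+\langle g,Hw\rangle.
\]

\begin{lemma}\label{lem:step}
If step $k$ is regular, then $s_k\le\bar s$, $t_{k+1}-t_k\le1$, $|\delta_k(\tau)|\le\|\hat x^k\|/8$, and
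\begin{equation}\label{star}
s_k>1\quad\Longrightarrow\quad\|\hat x^k\|^2\le8\Phi(v^k).
\end{equation}
If it is not regular, then $\|\hat x(t)\|\lesssim e^{-t/2}\|z(0)\|$ throughout the step, including its right endpoint if this is finite.
\end{lemma}

\begin{proof}
Let $X=\hat x^k$. Call a finite $t$ \emph{silent} if the step is long and $\tau\le t\le t_{k+1}-t_k$. At such a time, $X'=\hat x(t_k+t)$ satisfies $\|X'-X\|\le\sigma_u\|X'\|$, and so
\begin{equation}\label{silent}
\|X'\|\le\frac{\|X\|}{\eps},\quad\|X'-X\|\le\frac{\|X\|}{\eps},\quad\|X\|\le2\|X'\|.
\end{equation}
On each step $C\hat x$ is affine in $r$, and $\|C\|=\sqrt m<10$. We apply \eqref{silent} to long steps, and use the fact that a unit step shifts $w$. This gives $|C\hat x|\le10\|X\|/\eps$ during step $k$ and, if $k\ge1$, during step $k-1$. By \eqref{hold} and $e^\tau\le3/2$, we get $|\eta(t_k+t)|\le30\|X\|/\eps+3e^{-t}\nu_k$. Therefore
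\begin{equation}\label{delta}
|\delta_k(t)|\le30\theta r\|X\|/\eps+3te^{-t}\nu_k .
\end{equation}
Since $\tau e^{-\tau}\le\theta$, a regular step has $|\delta_k(\tau)|\le\|X\|/8$. If it is also long, then $\|X'-X\|\le\|X'\|$ for $X'=TX+\delta_k(\tau)L$, that is,
\[
\|X\|^2\le2\langle X,X'\rangle\le2\Phi(v^k)+\tfrac12\|X\|^2+\tfrac14\|X\|^2.
\]
This proves \eqref{star}.

Suppose next that $t$ is silent with $r\ge\bar s$, and let $U=(I-T)X$. Let $f(\rho)$ be the vector $(M(\rho)X-X)/\rho$ with its coordinate $d_0$ deleted. The function $f$ is affine, and \eqref{flow}, \eqref{silent} give
\[
\|f(1)\|\le2\|f(\bar s/2)\|+\|f(\bar s)\|\le5\|X\|/(\eps\bar s).
\]
This bounds $U$ apart from its coordinate $d_0$. That coordinate of $X'-X$ is $-rU_{d_0}+\delta_k(t)$, so \eqref{silent}, \eqref{delta} give $|U_{d_0}|\le2\|X\|/(\eps\bar s)+3te^{-t}\nu_k/\bar s$. Consequently
\[
\|X\|\le\varrho\|U\|\le\tfrac7{16}\|X\|+\tfrac3{16}te^{-t}\nu_k,
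\]
and $\|X\|\le e^{-t/2}\nu_k$. This is impossible for a regular step, which therefore ends with $r\le\bar s$. Note that $r\le\bar s$ implies $t\le1$.

If the step is not regular, then $\|\hat x(t_k+t)\|\lesssim e^{-t/2}\nu_k$. For $t\le\tau$ this follows from \eqref{flow} and \eqref{delta}. For silent $t$ it follows from \eqref{silent}, together with the last bound on $\|X\|$ when $r\ge\bar s$. It remains to recall that $\nu_k=e^{-t_k}|Cz(0)|$.
\end{proof}

\subsection{Exactness of the Computation}

By \eqref{flow}, the update of $(v,\zeta)$ depends only on $(v,\zeta)$ and $s_k$. The update of $v$ depends neither on $\zeta$ nor on $\kappa$. We call a sequence $(v^k,\zeta^k,s_k)$ \emph{admissible} if it obeys this update, $1\le s_k\le\bar s$, and
\begin{equation}\label{adm}
s_k>1\quad\Longrightarrow\quad0<\|v^k\|^2+\|\zeta^k\|^2\le8\Phi(v^k).
\end{equation}
By Lemma~\ref{lem:step}, consecutive regular steps form an admissible sequence, whatever the sensor does.

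Let $E_ja$ be the value of $w$ with $a$ at position $j$ and zero elsewhere, with $E_j=0$ for $j\notin\{0,\dots,\ell\}$. For $j\ge0$ put
\[
v[j,a]=(E_ja,\ HE_{j-1}a).
\]
A unit step maps $v[j,a]$ to $v[j+1,a]$, and $\ell+1$ unit steps map every $v$ to zero. We call $v$ \emph{clean} if $v=v[p_1-1,a]=(E_{p_1-1}a,0)$ for some $a$, possibly zero.

\begin{lemma}\label{lem:cycle}
We have $\Phi(v[j,a])>0$ if and only if $j=p_i$ for a mode $i$ that accepts $a$. In that case, let a step with $s>1$ be taken from $v[p_i,a]$, followed by $p_1-1$ unit steps. Then $\Phi\le0$ at the start of each of these unit steps, and the final state is $v[p_1-1,b]$, with
\begin{equation}\label{next}
b=\gamma s(1-s)G_ia.
\end{equation}
\end{lemma}

\begin{proof}
Write $c=c(a)$. The number $\Phi(v[j,a])=\langle HE_{j-1}a,HE_ja\rangle$ equals $\Gamma^2(c^2-\|D_ia\|^2)$ if $j=p_i$, and is zero if $j$ is not a slot. This proves the first claim.

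After the long step and $j$ unit steps the state is $v[j,b]+R_{p_i+j}$, where
\[
R_l=(1-s)v[l,a]+s\,v[l+1,a].
\]
For $j\le p_1-2$, the first summand contributes nothing to $\Phi$, and there are no cross terms. The block $w$ of $R_l$ contributes $s(1-s)\|a\|^2$ or zero. The block $g$ of $R_l$ vanishes unless $l\in\{p_h-1,p_h,p_h+1\}$ for some $h$, where it equals, respectively,
\[
\Gamma s(c,-D_ha),\quad\Gamma(c,(2s-1)D_ha),\quad\Gamma(1-s)(c,D_ha).
\]
Its contribution to $\Phi(R_l)$ is its inner product with the block $g$ of $R_{l+1}$. The second and third vectors have a nonpositive inner product. That of the first two is $\Gamma^2s(c^2-(2s-1)\|D_ha\|^2)$. It occurs only for $h>i$, and then it is nonpositive because mode $h$ does not accept $a$. Finally, $R_l=0$ for $l\ge2p_1-2$.
\end{proof}

Thus, within $\ell$ steps of a clean state, an admissible sequence either reaches $v=0$ or reaches the clean state given by \eqref{next}. We call the latter passage a \emph{cycle}. Up to scaling, successive cycles follow a run. The next lemma deals with arbitrary initial states. It is essential that $\kappa$ can be found without knowing any halting time.

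\begin{lemma}\label{lem:clean}
Let $\bar k=5(\ell+1)$. One can compute an integer $\kappa$ such that, for every admissible sequence of $\bar k$ steps, either $v^k$ is clean for some $k\le\bar k$, or $\|v^{\bar k}\|\le\|v^0\|/2$.
\end{lemma}

\begin{proof}
For a given $\kappa$ the claim is decidable by \cite{Tarski}. It is therefore enough to prove that it holds for some $\kappa$.

Suppose that it fails for every positive integer $\kappa$, and normalize the counterexamples by $\|v^0\|=1$. Their components $v^k,s_k$ are bounded independently of $\kappa$, so they converge along a subsequence $\kappa\to\infty$. In the rest of the proof, $v^k,s_k$ denote the limits. These obey the update of $v$. Since $\|v^{\bar k}\|\ge1/2$, no $v^k$ is zero. By \eqref{adm} we have the following property.

(a) If $\Phi(v^k)\le0$, then step $k$ is a unit step in the limit and in all counterexamples with large $\kappa$.

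Call $w$ \emph{flat} if $w_j=w_0$ whenever $j$ is not a slot.

(b) If $s_k>1$ and $k\le\bar k-\ell-2$, then $w^k$ is nonzero and flat.

Indeed, $w^k\ne0$ by (a). In the counterexamples, $\zeta^k$ is bounded by \eqref{adm}. If $w^k$ were not flat, one of the first $\ell$ blocks of $\zeta^{k+1}$ would tend to infinity with $\kappa$. This block remains in $\zeta$ for $\ell$ unit steps, being divided by 4 each time. For large $\kappa$, \eqref{adm} would then force $\ell+1$ consecutive unit steps. These annihilate $v$, a contradiction.

Among any $\ell+1$ consecutive steps of the limit, at least one is long. Hence the first four long steps $k_1<k_2<k_3<k_4$ satisfy $k_j<j(\ell+1)$, and (b) applies to the first three.

Consider a step with $s>1$ from a flat $w=(a_0,\dots,a_0)+\sum_iE_{p_i}a_i$. The new blocks at positions $1$, $p_i+1$ and $0$ are, respectively, $a_0$, $a_0+sa_i$ and
\[
(1-s)(1-\mu s)a_0+\gamma s(1-s)\sum_iG_ia_i.
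\]
If the result is flat, then $a_i=0$ for all $i\ge1$, and then $a_0=0$ because $\mu\bar s<1$. By (b), each of the steps $k_2,k_3$ is therefore preceded by a unit step. At these two steps $w_0=0$, so that $w$ is supported on the slots.

Write $w^{k_2}=\sum_iE_{p_i}a_i$, $s=s_{k_2}$ and $j=k_3-k_2-1$. For some $b$,
\[
w^{k_3}=E_jb+\sum_i\big((1-s)E_{p_i+j}+sE_{p_i+j+1}\big)a_i.
\]
All the positions in this formula are distinct. No two slots are adjacent, and $\ell$ is not a slot, so the sum must vanish. Hence $j$ is a slot. Since $p_1+j-1>\ell$, we also have $w^{k_3-1}=E_{j-1}b$. It follows that $v^{k_3}=v[j,b]$.

We can now apply Lemma~\ref{lem:cycle} at $k_3$ and at $k_4$, recalling that a vector is accepted by at most one mode. We obtain $k_4-k_3-1\ge p_1$, and $\Phi(v^k)\le0$ for $k_3<k<k_4$ and for $k_4<k<k_4+p_1$. By (a), all these steps are exactly unit steps in the counterexamples with large $\kappa$.

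In such a counterexample, $w^{k_4}$ vanishes at the positions below $p_1$. Hence $w^{k_4+1}$ is supported on $\{0\}\cup\{p_1,\dots,\ell\}$. After $p_1-2$ unit steps only position $p_1-2$ can be occupied, because $2p_1-2>\ell$. One more unit step gives a clean state, which is a contradiction.
\end{proof}

Fixing this $\kappa$ completes the instance \eqref{inst}, and we can state the main result.

\begin{theorem}\label{th:main}
There is an algorithm that, from a Turing machine $\TM$ and a rational $\eps\in(0,1/2)$, computes an instance with $n=13281$, $K=I$ and a scalar output, having the following properties.
\begin{enumerate}
\item[(i)] The loop is GES if both links are time--triggered with intervals at most $\tau$. Moreover, $\sigma_y^*=1$ and $\sigma_u^*\ge1-\eps$.
\item[(ii)] If $\TM$ is mortal, the loop \eqref{loop}--\eqref{sens} is GES for all $\sigma_u\in[0,1-\eps]$ and $\sigma_y\in[0,1)$, with constants independent of the thresholds.
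\item[(iii)] If $\TM$ is immortal, then for all $\sigma_u\in[\eps,1-\eps]$ and $\sigma_y\in[0,1)$ the loop \eqref{loop}--\eqref{sens} has a solution with $z(0)=0$ such that $\limsup_{t\to\infty}t^{-1}\ln\|x(t)\|>0$ and $z$ is unbounded.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{A criterion for stability.} Suppose that, for some $\chi<1$,
\begin{equation}\label{decay}
\|v^k\|\lesssim\chi^{k-k_0}\|\hat x^{k_0}\|
\end{equation}
whenever the steps $k_0,\dots,k-1$ are regular. A regular long step has $\|\hat x^{k+1}\|\lesssim\|v^k\|$, by \eqref{star} and \eqref{silent}. A regular unit step has
\[
\|(\zeta,d)^{k+1}\|\le\tfrac38\|(\zeta,d)^k\|+\tfrac18\|v^k\|.
\]
Hence \eqref{decay} also holds for $\hat x^k$, with a larger $\chi<1$. A regular step lasts at most one time unit, and $\|\hat x\|\lesssim\|\hat x^k\|$ during it. Each maximal sequence of regular steps starts at $t=0$ or at the end of a step that is not regular. By the last claim of Lemma~\ref{lem:step}, $\hat x$ therefore decays exponentially, with a bound proportional to $\|(\hat x,z)(0)\|$. So do $\eta$ and $z$, by \eqref{hold} and \eqref{err}. Thus \eqref{decay} implies GES.

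By Lemma~\ref{lem:clean}, $\|v\|$ is halved every $\bar k$ regular steps until $v$ becomes clean. Also $\|v^{k+1}\|\lesssim\|v^k\|$ at each regular step. To verify \eqref{decay}, it remains to examine the cycles.

\emph{Proof of (ii).} By \eqref{next} and $(P_2)$, the number of cycles is bounded. So $v$ vanishes a bounded number of steps after becoming clean, and \eqref{decay} holds.

\emph{Proof of (i).} In view of Lemma~\ref{lem:flow}, only the case of an ideal sensor link is left. Then $\eta=Cz$. In every cycle after the first, the long step $k$ is preceded by two unit steps, and so
\[
d^k=(\delta_{k-1}(\tau),\ \delta_{k-2}(\tau)/4,\ 0),\qquad\|d^k\|\lesssim\nu_k.
\]
Let $v^k=v[p_i,a]$ and $c=c(a)$. By \eqref{star}, $\|\hat x^k\|\le3\Gamma|c|$. If $s_k\le2$, then \eqref{next} gives $|c(b)|\le2\gamma|c|\le|c|/2$. If $s_k>2$, we apply \eqref{silent} to the coordinate $d_2$ at $r=2$ and obtain
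\[
2\kappa'\,|c+\lambda(d^k_1-d^k_0/4)|\le\|\hat x^k\|/\eps\le\kappa'|c|.
\]
In that case $|c|\lesssim\nu_k$, and so $|c(b)|\lesssim\nu_k$. Now $\nu_k\le e^{-\tau(k-k_0)}\|\hat x^{k_0}\|$, each cycle has at most $\ell$ steps, and accepted vectors satisfy $\|a\|\le12|c|$. This proves \eqref{decay}.

\emph{Proof of (iii).} Take the run of $(P_3)$, and let $x(0)=\hat x(0)=(v[0,a^0],0,0)$. Then $y=C\hat x$, and each step with $\hat x^k\ne0$ is regular. We prove by induction that the loop visits in turn states such that
\begin{itemize}
\item $v=v[p_1-2,a]$, where $a$ is a nonzero multiple of $a^j$, and $\zeta=0$;
\item $\bar y=0$, and the dwell time of the sensor has elapsed.
\end{itemize}
For $j=0$ this happens after $p_1-2$ unit steps.

Let $i=i_j$ and $c=c(a)$. By \eqref{star} and Lemma~\ref{lem:cycle}, unit steps carry $a$ to the slot $p_i$. Consider its approach to a slot $p_h$ with $h\le i$. When $a$ leaves position $p_h-2$, the output starts to move as $y=cr$. Since $\sigma_y<1$, the infimum in \eqref{sens} is this very instant, and the sensor transmits $0$. One dwell time later it transmits $c$. In the next step $y=c(1-r)$, and at its end the sensor transmits $0$. If $h<i$, the output then stays at zero for two steps, so the same pattern repeats at $p_{h+1}$.

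In the two steps preceding the arrival at $p_i$, the innovation is thus $-cr$ and $cr$. At the arrival, the state is
\[
X=\big(v[p_i,a],\ 0,\ (\omega c,-\omega c/4,0)\big),
\]
and $\eta=0$ during the step that follows. We have $\Pi(I-T)X=0$. By $(P_1)$, $(P_3)$ and the choice of $\lambda$,
\[
\|(T-I)X\|\le(20+48\Gamma/\beta)|c|,\qquad\|NX\|\le13\gamma|c|.
\]
The first coordinate of the block $g$ of $M(r)X$ equals $\Gamma c$ for all $r$. For $1\le r\le S$, \eqref{par} therefore gives
\begin{align*}
\|M(r)X-X\|&\le(20S+13\gamma S^2+48S\Gamma/\beta)|c|\\
&<\eps\Gamma|c|\le\sigma_u\|M(r)X\|.
\end{align*}
So this step has $S\le s\le\bar s$, and \eqref{next} gives $|c(b)|\ge2|c|$. The block $\zeta$ stays at zero, because $w=E_{p_i}a$ is flat.

After $p_1-2$ further unit steps, $v=v[p_1-2,b]$. During the last six of them, the remainder $R_l$ in the proof of Lemma~\ref{lem:cycle} has $l\ge p_m$, and $y=0$. Hence $\bar y$ has returned to zero and the dwell time of the sensor has elapsed. This completes the induction.

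Each cycle takes a bounded time and at least doubles $|c|$. By \eqref{err}, $z$ is a multiple of $L$, so $x$ and $\hat x$ have the same block $w$. This gives the growth of $x$. Finally, over the unit step with $\eta=-cr$ we have $z(t+\tau)=e^{-\tau}z(t)+\omega cL$, so $z$ is unbounded.
\end{proof}

\begin{remark}
The alternative between (ii) and (iii) is uniform in the thresholds. We do not claim that it persists under perturbations of the matrices or of $\tau$. There is also no conflict with \cite[Theorem~1]{Etienne}, which requires small thresholds and derives the dwell times from them.
\end{remark}

\section{Consequences for Two Classes of Loops}

\subsection{Observer--Based Loops}

\begin{corollary}\label{cor:approx}
Fix $\alpha<1/2$, $\rho\ge1$ and $\eps_0>0$. Consider the instances with $n=13281$, $\sigma_y^*=1$ and $\sigma_u^*\ge1-\eps_0$. No algorithm returns, for all of them, a rational $\hat\sigma$ with $|\hat\sigma-\sigma^*|\le\alpha$. No algorithm returns, for all of them, a rational $\hat\sigma$ with $\sigma^*/\rho\le\hat\sigma\le\rho\sigma^*$.
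\end{corollary}

\begin{proof}
Choose a rational $\eps\in(0,1/2)$ with $\eps\le\eps_0$, $\eps+\alpha<1-\eps-\alpha$ and $\rho\eps<(1-\eps)/\rho$. The instance of Theorem~\ref{th:main} has $\sigma^*\ge1-\eps$ if $\TM$ is mortal, and $\sigma^*\le\eps$ otherwise. Either algorithm would then decide mortality, contradicting \cite{Hooper}.
\end{proof}

The additive bound is sharp, since the constant answer $1/2$ has error at most $1/2$. The same proof applies if the margins are defined through asymptotic or Lyapunov stability. It also applies to any effectively presented class of nonlinear loops that contains the linear instances, such as loops with Lipschitz nonlinearities.

\begin{corollary}
For every rational $\eps\in(0,1/2)$ there is an instance with $n=13281$, $\sigma_y^*=1$ and $\sigma_u^*\ge1-\eps$, such that for all $\sigma_u\in[\eps,1-\eps]$ and $\sigma_y\in[0,1)$ both the state and the observation error are unbounded along some solution.
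\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:main} to a machine that always moves to the right.
\end{proof}

In particular, the ratio $\sigma^*/\min\{\sigma_u^*,\sigma_y^*\}$ can be arbitrarily small in a fixed dimension.

\subsection{State Feedback Loops}

Inapproximability is already present without an observer. Consider
\begin{equation}\label{state}
\dot x=Ax+Bx(t_k),
\end{equation}
where the times $t_k$ are given by \eqref{act} with $u=x$, $\sigma_u=\sigma$ and $\tau=1$.

\begin{theorem}
From $\TM$ and a rational $\eps\in(0,1/2)$ one can compute rational matrices $A,B$ of order $13281$, with $A^2=0$ and $A+B$ Hurwitz, such that the following holds. If $\TM$ is mortal, \eqref{state} is GES for all $\sigma\in[0,1-\eps]$. If $\TM$ is immortal, it has an unbounded solution for every $\sigma\in[\eps,1-\eps]$.
\end{theorem}

\begin{proof}
In the construction of Section~III take $\kappa'=0$ and $\mu=0$, so that $N_\mu=N$, and replace \eqref{inst} by
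\[
A=2N(I-T)^{-1},\qquad B=T-I+N-A.
\]
Then $A^2=0$ and $A(A+B)=-2N$. Hence $x(t_k+t)=M(t)x(t_k)$, which is \eqref{flow} with $r=t$ and $\delta_k=0$. The norm of Lemma~\ref{lem:flow} shows that $A+B$ is Hurwitz.

The proof of Lemma~\ref{lem:step}, with $\delta_k=\nu_k=0$, gives $s_k\le\bar s$ and \eqref{star} whenever $x(t_k)\ne0$. Lemmas~\ref{lem:cycle} and \ref{lem:clean} require of $\mu$ only that $0\le\mu\bar s<1$, so they remain valid and provide $\kappa$. The proof of Theorem~\ref{th:main}(ii) now applies, each step lasting at most $\bar s$. In the proof of (iii) there is no sensor and $d=0$, and the estimates for the long step still hold.
\end{proof}

As in Corollary~\ref{cor:approx}, the threshold margin of \eqref{state} cannot be approximated within any factor, although the drift consists only of single and double integrators.

\section{Conclusion}

We have shown that, for linear observer--based loops with relative thresholds and a prescribed positive dwell time, no algorithm estimates the threshold margin with a worst--case error below that of the constant answer $1/2$. Knowing that each link alone tolerates almost any threshold does not help. Some conservatism is therefore unavoidable in every general tuning method, whether it relies on small--gain estimates, matrix inequalities or finite abstractions.

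The result is a worst--case one. The order of the plant is large and has not been minimized, and accurate methods may exist for plants of low order or special structure. The proof also uses the dwell time in an essential way, since it provides the steps of exact length that empty the delay line. This leaves a natural question: can the threshold margin be approximated when the dwell time is zero, or when the designer is free to choose it?

\begin{thebibliography}{99}

\bibitem{Tabuada} P. Tabuada, ``Event-triggered real-time scheduling of stabilizing control tasks,'' \emph{IEEE Trans. Autom. Control}, vol.~52, no.~9, 2007.

\bibitem{Heemels} W. P. M. H. Heemels, K. H. Johansson, and P. Tabuada, ``An introduction to event-triggered and self-triggered control,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2012.

\bibitem{Donkers} M. C. F. Donkers and W. P. M. H. Heemels, ``Output-based event-triggered control with guaranteed $\mathcal L_\infty$-gain and improved and decentralized event-triggering,'' \emph{IEEE Trans. Autom. Control}, vol.~57, no.~6, 2012.

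\bibitem{Borgers} D. P. Borgers and W. P. M. H. Heemels, ``Event-separation properties of event-triggered control systems,'' \emph{IEEE Trans. Autom. Control}, vol.~59, no.~10, 2014.

\bibitem{Tallapragada} P. Tallapragada and N. Chopra, ``Decentralized event-triggering for control of nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~59, no.~12, 2014.

\bibitem{Abdelrahim} M. Abdelrahim, R. Postoyan, J. Daafouz, and D. Ne\v si\'c, ``Stabilization of nonlinear systems using event-triggered output feedback controllers,'' \emph{IEEE Trans. Autom. Control}, vol.~61, no.~9, 2016.

\bibitem{Etienne} L. Etienne, S. Di Gennaro, and J.-P. Barbot, ``Event-triggered observers and observer-based controllers for a class of nonlinear systems,'' arXiv:1503.04118, 2015.

\bibitem{Tanwani} A. Tanwani, C. Prieur, and M. Fiacchini, ``Observer-based feedback stabilization of linear systems with event-triggered sampling and dynamic quantization,'' \emph{Systems \& Control Letters}, vol.~94, 2016.

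\bibitem{Baloul} N. Baloul, L. Baudouin, S. Ervedoza, T. Liard, and P. Lissy, ``Observer-based event-triggered control of infinite-dimensional linear systems,'' arXiv:2610.37069, 2026.

\bibitem{Gleizer} G. de A. Gleizer and M. Mazo Jr., ``Chaos and order in event-triggered control,'' arXiv:2201.04462, 2022.

\bibitem{BBKPT} V. D. Blondel, O. Bournez, P. Koiran, C. H. Papadimitriou, and J. N. Tsitsiklis, ``Deciding stability and mortality of piecewise affine dynamical systems,'' \emph{Theoret. Comput. Sci.}, vol.~255, pp.~687--696, 2001.

\bibitem{BBKT} V. D. Blondel, O. Bournez, P. Koiran, and J. N. Tsitsiklis, ``The stability of saturated linear dynamical systems is undecidable,'' \emph{J. Comput. System Sci.}, vol.~62, pp.~442--462, 2001.

\bibitem{BT} V. D. Blondel and J. N. Tsitsiklis, ``The boundedness of all products of a pair of matrices is undecidable,'' \emph{Systems \& Control Letters}, vol.~41, 2000.

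\bibitem{Switched} ``Uniform stability of continuous-time switched linear systems is undecidable,'' preprint, arXiv:2612.44214.

\bibitem{Jungers} R. Jungers, \emph{The Joint Spectral Radius: Theory and Applications}. Springer, 2009.

\bibitem{Hooper} P. K. Hooper, ``The undecidability of the Turing machine immortality problem,'' \emph{J. Symbolic Logic}, vol.~31, pp.~219--234, 1966.

\bibitem{Tarski} A. Tarski, \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.

\bibitem{Moore} C. Moore, ``Unpredictability and undecidability in dynamical systems,'' \emph{Phys. Rev. Lett.}, vol.~64, 1990.

\bibitem{Koiran} P. Koiran, M. Cosnard, and M. Garzon, ``Computability with low-dimensional dynamical systems,'' \emph{Theoret. Comput. Sci.}, vol.~132, 1994.

\end{thebibliography}

\end{document}
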